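# Below the Kesten–Stigum Bound, Finding Planted Partitions in Sublinear Space Takes Superlinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional superlinear lower bounds on the time needed to find a planted partition in a sparse random graph with $n$ vertices. They hold for every algorithm that has random access to the graph and $n^{1-\epsilon}$ bits of working memory. Let $d$ be the average degree, $a$ the part of it that is due to the clusters, and $s\ge n^\epsilon$ the cluster size. We show that (a) below the Kesten–Stigum bound, that is, for fixed $a^2<d$, even partial recovery takes $n^{1+\Omega(1)}$ time; (b) for $s\le n^{1/2-\epsilon}$, such an algorithm can list the clusters approximately in nearly linear time if and only if $a^2\ge d$ and its memory holds about one cluster; and (c) below the bound, for small clusters and a polynomial range of memory sizes, the optimal time to list them is $n\,s^{\log d/(2\log a)-1}$, up to logarithmic factors.

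## 1. Introduction

This paper asks how much noise a clustering algorithm can tolerate if it must run in nearly linear time. Bshouty and Long (2010) were led to such algorithms by near-duplicate detection, where the graph is huge and has a great many small clusters. In that setting a polynomial-time guarantee is of little use, and the graph may not fit in working memory.

Their algorithm, Subsquare, finds the large dense clusters of a planted partition in nearly linear time, however many there are. It needs most edges at a clustered vertex to stay inside the cluster. Their lower bounds concern instances that do not contain enough information, so they do not say whether speed itself has a price.

We show that it does, and we determine the price. We study sparse graphs with clusters of equal size $s$, in which a vertex has about $d$ neighbors, $a$ of them due to its cluster. For $s$ polynomially below $\sqrt n$ and sublinear memory, the boundary of nearly linear time is exactly $a^2=d$. The lower bounds use no hardness conjecture. The algorithm may read any part of the graph, as often as it likes, and compute anything between reads.

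The condition $a^2=d$ is the bound of Kesten and Stigum (1966). For a fixed number of clusters, Decelle et al. (2011) conjectured that it is the threshold for polynomial time, and algorithms are known above it (Massoulié, 2014; Mossel et al., 2018; Abbe & Sandon, 2018). Chin et al. (2025) discovered that with more than $\sqrt n$ clusters, polynomial-time algorithms can cross it. Carpentier et al. (2025a; 2025b) extended this to other densities and gave matching low-degree bounds. Our results show that in this same regime the bound still marks a computational transition, from nearly linear to superlinear time.

Earlier evidence of hardness is of several kinds. There are bounds for low-degree polynomials (Hopkins & Steurer, 2017; Chin et al., 2025) and reductions from conjecturally hard problems (Brennan et al., 2018). There are query lower bounds (Chiplunkar et al., 2018; Wan & Xu, 2026), which cannot exceed the size of the input. Memory constraints have been studied for streams with planted structure (Garg et al., 2026a), for queries in correlation clustering (Garg et al., 2026b), and for clustering oracles (Shen et al., 2026). We know of no earlier unconditional superlinear lower bound for finding planted partitions with random access.

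We use the method of Borodin and Cook (1982), which cuts a computation into short stages, and the standard description of a broadcast process by copying and refreshing (see Evans et al., 2000). Our matching algorithm looks for collisions between searches. That idea goes back to Goldreich and Ron (2000), and versions of it appear in Subsquare, in Abbe and Sandon (2015), and in Kapralov et al. (2026).

The threshold arises as follows. A search to depth $j$ from a vertex costs $d^j$ and reaches $a^j$ members of its cluster. These members can be recognized once they start to collide, which happens at $a^j\approx\sqrt s$. The cost at that point exceeds $s$ exactly when $a^2<d$. To bound the total time, we must rule out every way of sharing this work among clusters. We must do so with exponentially small failure probability, for stages that see many cycles and uncover many clusters completely. Our main tool is an observer who receives random hints about the clusters. The hint rate is chosen so that the absence of hints cancels the bias caused by the absence of collisions (Lemma 13).

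## 2. The Problem and Results

### 2.1. Planted partition model

Let $n=ks$ with $k\ge2$. Let $C_1,\dots,C_k$ be a uniformly random partition of $V=[n]$ into *clusters* of size $s$. Pairs of vertices are joined independently, with probability $p$ inside a cluster and $q$ otherwise, where
$$p=1-e^{-(d-a)/n-a/s},\qquad q=1-e^{-(d-a)/n}.$$
Call the resulting graph $G$. Put
$$\theta=\frac ad,\qquad \kappa=\frac{\log d}{2\log a},$$
so that $a^2<d$ if and only if $\kappa>1$. Throughout, $\epsilon>0$ is fixed, $n$ is large, and
$$1+\epsilon\le a\le(1-\epsilon)d,\qquad d\le\min\{a,\log n\}^{1/\epsilon},\qquad s\ge n^\epsilon .$$
For small enough $\epsilon$, this allows any constants $1<a<d$, as well as polylogarithmic degrees.

An algorithm has $S\ge\log n$ bits of memory, read-only access to the sorted adjacency lists, and a write-only output. It prints at most $n$ pairs (vertex, name), with names in $[n]$. The output is *grouped* if pairs with the same name are consecutive, that is, if the clusters are listed one after another.

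Given an injection $\phi:[k]\to[n]$, a vertex $v\in C_c$ is *correct* if exactly one pair is printed for it, namely $(v,\phi(c))$. The *accuracy* is the fraction of correct vertices under the best $\phi$.

Our upper bound is for the word RAM. Our lower bounds hold for branching programs, which are more powerful. In each of its $T$ steps such a program may read the whole list of any one vertex, change its memory arbitrarily, and print a pair. Its rules may depend on the step number and on an unlimited string of random bits.

Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. Hidden constants and exponents depend only on $\epsilon$ and on a fixed accuracy parameter $\delta\in(0,1)$.

### 2.2. The Algorithm

Algorithm Meet, in Figure 1, repeatedly doubles a set of seeds from one cluster. It uses a small constant $\gamma>0$, fixed in the analysis. Let $r_i=\lceil 2^{-i}\gamma s/a^2\rceil$, and let $I$ be the largest $i$ with $r_i\ge\log n$. Let $j_0=2$, and for $i\ge1$ let $j_i$ be the least $j$ with $r_ia^{2j}\ge256s$.

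> **Round**$(R_1,R_2,j)$
> 1. For $b=1$ and then $b=2$, set $Q_0=R_b$. For $i=1,\dots,j+1-b$, read the lists of $Q_{i-1}$, let $Q_i$ be the set of unseen vertices found there, and declare them seen. Call the last level $F_b$.
> 2. Read the lists of $F_2$ and return the members of $F_1$ found there.
>
> **Grow**$(v)$
> 1. Start with only $v$ and its neighbors seen. Split the neighbors into $R_1,R_2$ by fair coins. Run an *opening* round, with the least $j$ such that $a^{2j}\ge s\log^2n$.
> 2. For $i=I,\dots,0$, take two disjoint sets of $r_i$ vertices from those just returned, and run a round on them with depth $j_i$.
> 3. Output $\lceil\gamma^2s/64\rceil$ of the vertices last returned.
>
> Grow gives up if it ever has too few vertices, or if it exceeds a time budget of $\tilde O(s^{\max\{1,\kappa\}})$.
>
> **Meet:** For $v=1,\dots,k$, print the output of Grow$(v)$ under the name $v$.

*Figure 1.* Algorithm Meet.

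### 2.3. Main results

**Theorem 1** *Suppose $s^{2\kappa}\le n^{1-\epsilon}$. Meet uses time $\tilde O(n\,s^{\max\{0,\kappa-1\}})$ and memory $\tilde O(s^{\max\{1,\kappa\}})$. Its output is grouped, and has accuracy $\Omega(1)$ with probability at least $9/10$. If $a\ge100\log n$, a variant with the same costs lists all but $o(k)$ clusters exactly, with probability $1-o(1)$.*

The condition $s^{2\kappa}<n$ is, up to logarithmic factors in the signal strength, the threshold for polynomial time proposed by Chin et al. (2025) for $k>\sqrt n$.

Say that an algorithm *succeeds* if it has accuracy at least $1/k+\delta$ with probability at least $1/n$. Our first lower bound holds on both sides of the Kesten–Stigum bound.

**Theorem 2** *If an algorithm succeeds, and either its output is grouped or $k\le S$, then $T=\tilde\Omega\big(n\sqrt{s/S}\big)$.*

For two clusters this says $T^2S=\tilde\Omega(n^3)$, which has the form of Dinur's (2020) tradeoff for finding many collisions. The next theorem is our main result.

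**Theorem 3** *Suppose $a^2<d$, and let $M=\min\{\sqrt s,\ (n/S)^{1/(2\kappa+1)}\}$. Every algorithm that succeeds has*
$$T=\tilde\Omega\big(n\,M^{\min\{1,\,2\kappa-2\}}\big).$$
*If its output is grouped and $S\le n/s^{\kappa+1/2}$, then $T=\tilde\Omega(n\,s^{\kappa-1})$.*

Together the three theorems give the following.

**Corollary 4** *Fix $1<a<d$, $0<\beta<1/2$ and $0<\sigma<1$, and let $s=n^{\beta+o(1)}$. Consider producing grouped output of accuracy $\Omega(1)$, with probability $9/10$, in memory $n^{\sigma+o(1)}$.*

*(a) This is possible in time $n^{1+o(1)}$ if and only if $a^2\ge d$ and $\sigma\ge\beta$.*

*(b) If $a^2<d$ and $\kappa\beta<\sigma<1-(\kappa+\frac12)\beta$, the optimal time is $\tilde\Theta(n\,s^{\kappa-1})$. If also $d\le a^3$, this remains optimal when the output may come in any order.*

For example, let $a=2$, $s=n^{1/5}$ and $S=n^{0.45}$. The optimal time is $\tilde\Theta(n)$ for $d\le4$, $\tilde\Theta(n^{1.1})$ for $d=8$, and $\tilde\Theta(n^{1.2})$ for $d=16$.

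The proofs of Theorems 2 and 3 apply even if the memory is initialized by a helper who knows the graph and the partition. So the bounds cover algorithms given $S$ bits of labeled examples or a precomputed index. Repeated local searches, and repeated passes over the adjacency lists, are special cases. We prove nothing superlinear for memory $\Theta(n)$.

## 3. The analysis

This section proves Theorem 1 through a sequence of lemmas, each of which holds for every fixed partition.

**Definition 5** *Let $L_0=\log^5n$. A graph is* ordinary *if, for all $v$ and $i$, at most $L_0d^i$ vertices lie within distance $i$ of $v$.*

**Lemma 6** *$G$ is ordinary with probability at least $1-n^{-2}$.*

**Proof:** Search breadth-first from $v$. Given a level of size $z$, the size of the next level is a sum of independent indicators with total mean at most $dz$. By a Chernoff bound it is at most $(1+1/\log n)\,d\max\{z,\log^4n\}$, except with probability $n^{-\omega(1)}$. So level $i$ has $O(d^i\log^4n)$ vertices for all $i\le\log_dn$. Sum over the levels and take a union bound over $v$. For larger $i$ the claim is trivial. ■

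For the rest of this section assume $s^{2\kappa}\le n^{1-\epsilon}$, and let $\zeta=n^{-\epsilon/2}$. Note that $k\ge\zeta^{-2}$. Fix $v$, let $C$ be its cluster, and call vertices outside $C$ *foreign*. The *size* $r$ of a round is $r_i$, or $1$ for the opening round. Every round satisfies
$$ra^{2j}=\tilde O(s),\qquad (d/a)^{2j}=(a^{2j})^{2\kappa-1}=\tilde O(k\zeta^2).\tag{1}$$
When a round begins, the lists of its seeds and of all unseen vertices are unread. Given the past, pairs of unread vertices are still joined independently with their original probabilities.

**Lemma 7** *Except with probability $\tilde O(\zeta)$, every round of size $r$ returns at most $\zeta r$ foreign vertices.*

**Proof:** Let $B_{uw}=(d-a)/n+(a/s)\mathbf 1[u,w\text{ share a cluster}]$. This bounds the probability of the edge $uw$, and
$$(B^{2j})_{uw}=\frac{d^{2j}-a^{2j}}n+\frac{a^{2j}}s\,\mathbf 1[u,w\text{ share a cluster}].$$
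If $u,w\in C$, the walks that stay inside $C$ contribute at least $a^{2j}/s$ to this entry.

A returned foreign vertex is the midpoint of a path of length $2j$ from $R_1$ to $R_2$. This path uses only vertices that were unread when the round began, and it is not contained in $C$. So the conditional expected number of returned foreign vertices is at most
$$|R_1||R_2|\,d^{2j}/n+Wa^{2j}/s,$$
where $W$ counts the pairs in $R_1\times R_2$ that share a cluster other than $C$.

In the opening round, $\mathbf E|R_1||R_2|\le d^2$ and $\mathbf EW\le d^2/k$. In a later round, $W\le\zeta^2r^2$ if the claim has held so far. In both cases (1) bounds the expectation by $\tilde O(\zeta^2r)$. Apply Markov's inequality to each of the $O(\log n)$ rounds. ■

In the next two lemmas we assume that the levels obey the bounds of Definition 5. A violation is visible when it occurs, and has probability at most $n^{-2}$. Write $x_b=|R_b\cap C|$.

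**Lemma 8** *There is a constant $\eta>0$ with the following property. Suppose a round of depth $j$ begins with at most $\eta s/j$ vertices of $C$ seen. Suppose that, for $b=1,2$, we have $x_b\ge1$, $|R_b|=\tilde O(x_b)$ and $x_ba^j\le\eta s/j$. Let $\nu=x_1x_2a^{2j}/(16s)$. Then, except with probability $O(1/x_1+1/x_2+1/\nu)$, the round sees $O((x_1+x_2)a^j)$ more vertices of $C$ and returns at least $\nu$ of them.*

**Proof:** In the search from $R_b$, let $z_i=|Q_i\cap C|$. Suppose that $z_i/(x_ba^i)\in[1/2,2]$ at all levels so far, in both searches. Then $O(\eta s/j)$ vertices of $C$ have been seen. So $z_{i+1}$ is binomial, with $s(1-O(\eta/j))$ trials and success probability
$$1-\exp\big(-az_i/s-(d-a)|Q_i|/n\big).$$
The first term in the exponent is $O(\eta/j)$. Since $|Q_i|=\tilde O(x_bd^i)$, (1) shows that the second is $\tilde O(\zeta^2)$ times the first. Hence the mean of $z_{i+1}$ is $az_i(1\pm O(\eta/j))$.

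By Chebyshev's inequality, the relative deviation from the mean exceeds $\eta a^{-i/4}$ with probability $O(\eta^{-2}a^{-i/2}/x_b)$. Otherwise the relative errors over all levels add up to $O(\eta)$. For small $\eta$, the ratios therefore stay in $[1/2,2]$, except with probability $O(1/x_1+1/x_2)$.

Now $F_1$ contains at least $x_1a^j/2$ vertices of $C$. Each of them independently has a neighbor in $F_2$ with probability at least $1-e^{-x_2a^j/(2s)}\ge x_2a^j/(4s)$. The expected number returned is at least $2\nu$, and Chebyshev's inequality finishes the proof. ■

Call $v$ *$x$-promising* if $x_1,x_2\ge x$ in its opening round.

**Lemma 9** *If $\gamma$ is small enough, then for $x\ge1$,*
$$\Pr(v\text{ is $x$-promising and Grow}(v)\text{ gives up})\le O(1/x)\Pr(v\text{ is $x$-promising})+o(1).$$

**Proof:** A round costs $\tilde O(rd^j)=\tilde O(r(s/r)^\kappa)$, so the time budget is respected.

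By the choice of $r_i$ and $j_i$, we have $r_ia^{j_i}=O(2^{-i/2}\sqrt\gamma\,s)$ and $j_i=O(i+\log(1/\gamma))$. The opening round sees $\tilde O(\sqrt s)$ vertices of $C$. By Lemma 7 we may assume $x_b\ge r_i/2$ in round $i$. So, for small $\gamma$, the hypotheses of Lemma 8 hold in each round as long as its conclusions held in the earlier ones.

The opening round has $\nu\ge(\log^2n)/16\ge2r_I$. Round $i\ge1$ has $\nu\ge4r_i\ge2r_{i-1}$. Round $0$ has $\nu\ge\gamma^2s/64$. The failure probabilities after the opening round add up to $O(\sum_i1/r_i)=o(1)$. ■

For exact recovery we add a cleaning step, with a large constant $c_0$. To *clean* a set, first repeatedly add any vertex with at least $4c_0$ neighbors in the set, giving up if its size passes $2s$. Then repeatedly delete any vertex with fewer than $4c_0$ neighbors in the set. On an ordinary graph this takes time $\tilde O(s)$, and we give up if it takes longer.

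**Lemma 10** *Let $a\ge100\log n$. With probability $1-o(1)$, for every cluster $C$, cleaning any set with $\Omega(s)$ vertices in $C$ and at most $\zeta s$ outside $C$ produces $C$.*

**Proof:** With probability $1-o(1)$, the following three statements hold.

1. Every subset $U$ of a cluster $C$ has at least $p|U||C\setminus U|/2$ edges to $C\setminus U$. For $|U|\le s/2$, a Chernoff bound gives failure probability at most $n^{-6|U|}$.
2. No vertex has more than $c_0$ neighbors in any one cluster other than its own. The failure probability is at most $n^2(d/k)^{c_0}$.
3. Every set of $z\le2\zeta s$ vertices spans at most $c_0z$ edges. The failure probability is at most $\sum_z(n(ezp)^{c_0})^z$, and $zp\le2\zeta d$.

Suppose the set starts with $f$ foreign vertices. By (2), each foreign vertex added has at least $3c_0$ foreign neighbors in the set. So none is added if $f=0$, and by (3) fewer than $f$ are added otherwise. By (1), additions continue until all of $C$ is present, and no vertex of $C$ is then deleted. While foreign vertices remain, (2) and (3) give one with at most $3c_0$ neighbors in the set. So all of them are deleted. ■

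**Proof of Theorem 1:** The costs are those of $k$ successive calls to Grow.

By a second moment calculation, with probability $1-o(1)$ at least $k/3$ of the starts $1,\dots,k$ are the only start in their cluster. Fix such a partition and a large constant $x$. These starts are $x$-promising independently, each with probability $\Omega(1)$. By Lemma 9 and Markov's inequality, $\Omega(k)$ of them produce output, with probability at least $0.95$. By Lemma 7, with probability $1-o(1)$ all calls together print only $o(n)$ foreign vertices. So the accuracy is $\Omega(1)$.

If $a\ge100\log n$, run Grow$(v)$ for all $v\le k\log^2n$ and clean each output. Print the result if it has size $s$ and its least vertex is $v$, stopping after $k$ sets. With probability $1-o(1)$, the least vertex of a given cluster is a start and is $(\log n)$-promising. By Lemmas 7, 9 and 10, with probability $1-o(1)$ all but $o(k)$ clusters are produced exactly, and only $o(k)$ other sets are produced. ■

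## 4. Lower bounds

We will use the following inequality twice. Suppose boundedly many indicators are revealed one at a time. Let $A$ be their sum, and let $P$ be the sum of their conditional probabilities given the past. Since $e^{A-2P}$ evolves as a supermartingale,
$$\Pr(A>2P+x)\le e^{-x}.\tag{2}$$

### 4.1. Stages and forests

Fix the random bits so that the algorithm still succeeds. It must print $\delta n$ pairs, so $T\ge\delta n$. We may assume $T\le n^2$. Whenever it prints a vertex, we make it read that vertex's list in the same step.

Let $L=2L_0^2$, and let $m\le n/2$ be a polynomially large parameter. Cut the computation into *stages* of $\lfloor m/(4Ld)\rfloor$ steps. If there are $H$ stages, then
$$T=\tilde\Omega(mH).\tag{3}$$
A stage number and a starting memory state determine a decision tree, which we call a *probe*. There are at most $n^22^S$ probes, and they do not depend on $G$. We will bound what one fixed probe can print, and then take a union bound.

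We generate the lists that a probe reads by growing a forest. Each *node* $u$ of the forest carries a vertex and has a *color*, which is the index of that vertex's cluster. It also has a value $X_u\in[k]\cup\{*\}$. Let $\mu(*)=\theta$, and let $\mu(c)=(1-\theta)/k$ for $c\in[k]$. When the probe first reads $v$, we do the following.

1. If no node carries $v$, create a root that carries it. The value of a root is its color.
2. Give the earliest node carrying $v$ a Poisson$(d)$ number of children, created one at a time. A child $u$ draws $X_u\sim\mu$. Its color is that of its parent if $X_u=*$, and is $X_u$ otherwise. It carries a uniformly random vertex from the cluster of its color.
3. Join $v$ to those vertices carried by these children that differ from $v$ and have not been read. Its edges to vertices already read were decided earlier.

Given the partition, the numbers of children carrying the different vertices $w$ are independent Poisson variables, with means $(d-a)/n+(a/s)\mathbf 1[v,w\text{ share a cluster}]$. So, after the undecided pairs are filled in independently, $G$ has the right distribution.

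The *view* consists of the Poisson draws, the shape of the forest, and the carried vertices. It determines the behavior of the probe. Call $X=(X_u)$ *compatible* with a view if it gives the same color to nodes that carry the same vertex. Let $n_c$ be the number of distinct carried vertices of color $c$, let $n'=\sum_cn_c$, and write $(s)_i=s(s-1)\cdots(s-i+1)$. The probability of a view together with a compatible $X$ is
$$w_0\cdot\prod_{u\text{ a child}}\frac{\mu(X_u)}s\cdot\frac{\prod_c(s)_{n_c}}{(n)_{n'}},\tag{4}$$
where $w_0$ is the probability of the Poisson draws. The last factor is the probability that the partition gives the carried vertices these colors.

Call the forest *tame* if, for all $i$, every node has at most $Ld^i$ descendants exactly $i$ generations below it.

**Lemma 11** *Given the partition and an ordinary $G$, the forest is tame with probability at least $1/2$.*

**Proof:** The graph determines which lists are read. A Poisson variable conditioned to be positive is dominated by one plus an unconditioned copy. So the number of children created on reading $v$ is dominated by $\deg(v)+\mathrm{Poisson}(d)$. With probability at least $1/2$, all these numbers are at most $2L_0d$.

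A node with children is the earliest carrier of its vertex. Unless it is a root, its vertex is therefore adjacent in $G$ to that of its parent. So the nodes with children that lie $i-1$ generations below a given node carry distinct vertices of a ball of radius $i-1$. They have at most $L_0d^{i-1}\cdot2L_0d=Ld^i$ children. ■

From now on we halt the forest just before it would stop being tame. The view decides when this happens, and the halted forest has at most $m$ nodes. By Lemma 11, if a bound on what the probe prints fails with probability $\rho$ for the halted forest, then the probability that $G$ is ordinary and the bound fails for the actual probe is at most $2\rho$.

### 4.2. Memory smaller than a cluster

**Proof of Theorem 2:** Take $m=\lceil\sqrt{sS}\rceil$. We may assume $m\le\delta s/4$, since otherwise $T\ge\delta n$ suffices. Let $x=10S\log n$.

Fix a probe, and a rule that uses the view to choose some number $Z$ of nodes and guess a color for each. We claim that, except with probability $2e^{-x}$, the number of right guesses is at most
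$$(1/k+\delta/2)Z+\tilde O(S).\tag{5}$$

Say that a child *repeats* if an earlier node carries its vertex. Each child repeats with conditional probability at most $m/s$. By (2), the number $D$ of repeats is $O(x)$, except with probability $e^{-x}$.

Compare the forest with a *null* process, in which children carry uniform vertices of $V$ regardless of $X$, and roots have uniform values in $[k]$. There are $n'+D$ nodes. So the ratio of (4) to the null probability is
$$k^{n'+D}\,\frac{\prod_c(s)_{n_c}}{(n)_{n'}}\le k^De^{m^2/n},$$
which is $e^{O(x\log n)}$ when $D=O(x)$.

In the null process, fix the view. The values $X_u$ are then independent. Choose a constant $h$ with $\theta^h\le\delta/4$. For a guessed node, inspect the first $h$ nodes on the path from it to its root, or all of them if there are fewer. Call the guess *lucky* if all inspected values are $*$, or if the first other value is the guessed color. Every right guess is lucky, and a guess is lucky with probability at most $1/k+\delta/4$.

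Each guess depends on at most $h$ values, and each value affects at most $hLd^h$ guesses. By the bounded differences inequality (McDiarmid, 1989), the number of lucky guesses exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/(h^2Ld^hZ))$. Take $\tau=\delta Z/4+x'$, so that $\tau^2\ge\delta Zx'$. A suitable $x'=\tilde O(S)$ outweighs the factor $e^{O(x\log n)}$. This proves (5).

Suppose $k\le S$. For each injection $\phi$, use the rule that guesses $c$ at the earliest carrier of $v$ when the probe's first pair for $v$ is $(v,\phi(c))$. There are at most $n^{k+2}2^S$ choices of probe and injection. So (5) holds for all of them, except with probability $O(n^{-2})$. In particular it holds in some run of accuracy at least $1/k+\delta$. The values of $Z$ in that run add up to at most $n$, so $\delta n/2\le H\cdot\tilde O(S)$.

Suppose instead that the output is grouped. Names printed at most $\delta s/4$ times account for at most $\delta n/4$ correct vertices. Any other name printed in a stage must be its first or last name. So we need only the $k^2$ rules that assign colors to those two names. The same argument gives $\delta n/4\le H\cdot\tilde O(S)$.

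In both cases (3) gives $T=\tilde\Omega(mn/S)$. ■

### 4.3. An observer

We turn to Theorem 3, so now $\kappa>1$. Set
$$\ell=\lceil\log^2n\rceil,\qquad \Lambda=\ell\,(aL\ell^2)^{2\kappa},\qquad y=\lceil\Lambda s/M\rceil,$$
$$\pi=2y/s,\qquad m=\lfloor\pi n/\Lambda\rfloor,\qquad \Gamma=n\pi^{2\kappa+1}.$$
Note that $\Lambda$ is polylogarithmic. If $k<\ell$, Theorem 3 follows from Theorem 2, applied with memory $\max\{S,k\}$. If $\pi>1/\Lambda$, then $M=\tilde O(1)$ and $T\ge\delta n$ suffices. So assume $k\ge\ell$ and $\pi\le1/\Lambda$. We have
$$\pi=\tilde\Theta(1/M),\qquad \pi^2s\ge\Lambda^2,\qquad \Gamma\ge\Lambda^3S,\qquad m/y\le k/\ell.\tag{6}$$

Fix a probe and a set $J$ of at most $k/\ell$ colors. We describe an observer who watches the forest grow and learns about the colors in $J$. The observer has no effect on the probe.

A color in $J$ is *open* while fewer than $y$ nodes have it, and *full* afterwards. A node is *live* if its color is currently open. The *stem* of a node is the path from it up to the first node whose value is not $*$, including both ends. All nodes of a stem have the same color.

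A *move* is either the creation of a node or an *audit* of an existing node. Audits may be scheduled by any rule that depends only on the view and audits no node twice. In each move, the node concerned is *marked* independently of everything else, with probability $\pi$ for a creation and $1/\Lambda$ for an audit.

**Definition 12** *A move concerning $u$ raises an* alarm *if the color of $u$ was open just before the move and at least one of the following holds:*

1. *$u$ is marked in this move;*
2. *$u$ is new, and an earlier node carries its vertex;*
3. *$u$ is new, and its stem contains $\ell$ unpinned nodes.*

*An alarm* pins *all nodes on the stem of $u$. In case 2 it also pins the stems of the earlier carriers. Nodes are unpinned when created.*

By induction, three facts hold after every move:

- The stem of a pinned node is pinned.
- Live nodes that share a vertex are pinned.
- The stem of a live node has fewer than $\ell$ unpinned nodes.

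In case 2, at most one earlier carrier is therefore unpinned. So an alarm pins at most $2\ell$ new nodes.

The observer's knowledge $\mathcal F$ consists of the view, the moves that raised alarms, the nodes pinned by each alarm together with their values, and, for each full color, the set of nodes that have it. In particular, $\mathcal F$ determines which colors are open. Let $\theta'=\theta/(1-2/\ell)$.

**Lemma 13** *At any time, let $z$ be an unpinned node. Condition on $\mathcal F$ and on $X_u$ for all $u\ne z$. Let $\xi$ be a value of $X_z$ that would make $z$ live. Then $\xi$ has conditional probability at most $\theta'$ if $\xi=*$, and at most $2/k$ otherwise.*

**Proof:** The conditional probability of a value is proportional to its *weight*, which is the product of (4) and the probability that the marks yield the observer's record.

Suppose $\xi$ has positive weight and gives $z$ the open color $c$. Let $K$ be the set of nodes whose stems contain $z$. Changing $X_z$ can recolor only the nodes of $K$. Since $c$ is open, $|K|<y$. No node of $K$ is pinned, because $z$ is not. So no node of $K$ has raised an alarm or shares its vertex with another node.

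Let $c'\notin J$ be a color that at most $y$ nodes have. By (6), there are at least $(1-2/\ell)k$ such colors. Change $X_z$ to $c'$. The values remain compatible with the view. The color $c$ remains open at all times so far, and the other colors in $J$ are unaffected. Stems of nodes outside $K$ avoid $K$, so they do not change. The weight therefore changes in only three ways.

- If $z$ is a child, the factor $\mu(\xi)$ becomes $\mu(c')$.
- Exactly $|K|$ carried vertices move from color $c$ to color $c'$. This multiplies the last factor of (4) by at least $((s-2y)/s)^{|K|}=(1-\pi)^{|K|}$.
- Before the change, every node of $K$ had to be unmarked at its creation. After it, the marks of these nodes are unrestricted. This multiplies the probability of the record by at least $(1-\pi)^{-|K|}$.

The product of the last two factors is at least $1$. If $\xi\ne*$, each of the colors $c'$ thus has at least the weight of $\xi$, which gives the bound $2/k$. If $\xi=*$, its probability is at most
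$$\frac{\theta}{\theta+(1-2/\ell)(1-\theta)}\le\theta'.\qquad■$$

**Lemma 14** *Let $A$ be the total number of alarms and $Z$ the total number of audits. For every $x>0$, except with probability $e^{-x}$,*
$$A\le2x+O\!\left(\frac{\Gamma+\pi^2s|J|+Z/\Lambda}{\ell}\right).$$

**Proof:** Let $\lambda(u)=\Pr(u\text{ is live}\mid\mathcal F)$. For unpinned $u$, Lemma 13 gives
$$\lambda(u)\le\theta'\lambda(\text{parent of }u)+2|J|/k,$$
where the first term is absent for a root. The same bound holds for the probability that a node about to be created receives an open color. For a child this is immediate, and for a root the probability is at most $|J|s/(n-m)$.

Let $g(u)$ be the number of generations from $u$ up to the nearest pinned node. It is $0$ if $u$ is pinned, and $\infty$ if there is no such node. Since $\theta'\le1-\epsilon/2$, iterating gives
$$\lambda(u)\le\theta'^{\,g(u)}+O(|J|/k).\tag{7}$$

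An audit of $u$ raises an alarm with conditional probability $\lambda(u)/\Lambda$. At the creation of $u$, cases 1 and 2 together have probability at most $(\pi+y/s)\lambda(u)\le2\pi\lambda(u)$. Case 3 requires $u$ and its $\ell-2$ nearest ancestors to be unpinned, to have value $*$, and to have an open color. Applying Lemma 13 to these ancestors one at a time, from the bottom up, bounds its probability by $\theta'^{\,\ell-1}\le1/n$.

We now add up these probabilities. The quantities $g(u)$ can only decrease, so we may use their final values. At the end at most $2\ell A$ nodes are pinned. By tameness, at most $2\ell A\cdot Ld^i$ nodes have $g(u)=i$. Hence, for any set $U$ of nodes and any integer $0\le j=O(\log n)$,
$$\sum_{u\in U}\theta'^{\,g(u)}\le2\ell AL\sum_{i<j}(d\theta')^i+|U|\theta'^{\,j}=O\big(\ell ALa^j+|U|\theta^j\big).$$
For $\rho\in\{\pi,1/\Lambda\}$, take the largest $j$ with $\rho a^j\le1/(L\ell^2)$. Since $\theta=a^{1-2\kappa}$, we get $\theta^j\le(aL\ell^2\rho)^{2\kappa-1}\le\Lambda\rho^{2\kappa-1}/\ell$. Thus
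$$\rho\sum_{u\in U}\theta'^{\,g(u)}=O\big((A+|U|\Lambda\rho^{2\kappa})/\ell\big).$$

For creations, $|U|\Lambda\rho^{2\kappa}\le m\Lambda\pi^{2\kappa}\le\Gamma$. For audits it equals $Z\Lambda^{1-2\kappa}\le Z/\Lambda$. The second term of (7) contributes
$$O\big((\pi m+Z/\Lambda)|J|/k\big)=O\big((\pi^2s|J|+Z/\Lambda)/\ell\big),$$
and case 3 contributes at most $1\le\Gamma/\ell$. So, in every run, the conditional probabilities of the alarms add up to
$$P=O\big((A+\Gamma+\pi^2s|J|+Z/\Lambda)/\ell\big).$$
By (2), $A\le2P+x$ except with probability $e^{-x}$. Moving the term $O(A/\ell)$ to the left proves the lemma. ■

### 4.4. Below the Kesten–Stigum bound

Call a cluster *crowded* if at least $y$ nodes of the final forest have its color. This includes every cluster in which the probe reads $y$ different lists.

**Lemma 15** *Except with probability $e^{-\Gamma/20}$, at most $k\pi^{2\kappa-1}$ clusters are crowded.*

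**Proof:** Let $N=\lfloor k\pi^{2\kappa-1}\rfloor+1$, so that $N\pi^2s\ge\Gamma$. At most $m/y\le k/\ell$ clusters can be crowded, so we may assume $N\le k/\ell$. Fix a set $J$ of $N$ colors, and use no audits.

If all these clusters are crowded, then $Ny$ nodes were created with an open color. The marks are independent of the forest. So, with conditional probability at least $1/2$, there are at least $\pi Ny/2=N\pi^2s/4$ alarms. By Lemma 14 with $x=N\pi^2s/10$, this many alarms occur with probability at most $e^{-x}$. So all clusters of $J$ are crowded with probability at most $2e^{-x}$.

There are at most $n^N$ sets $J$. By (6), $2n^Ne^{-x}\le e^{-N\pi^2s/20}\le e^{-\Gamma/20}$. ■

**Lemma 16** *Fix an injection $\phi$. Let $Z$ be the number of pairs the probe prints. Except with probability $e^{-\Gamma/20}$ for one event that does not depend on $\phi$, and a further probability $4\ell e^{-\pi^2n}$, the number of vertices whose first pair in the probe agrees with $\phi$ is at most*
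$$O(Z/\ell)+\tilde O(n\pi^2)+n\pi^{2\kappa-1}.$$

**Proof:** By Lemma 15, the crowded clusters account for at most $n\pi^{2\kappa-1}$ such vertices. Let $Y$ be the number in the other clusters.

Split $[k]$ into at most $2\ell$ blocks of size at most $k/\ell$. Give each block $J$ its own observer, with independent marks. When the probe first prints a pair for $v$, and its name lies in $\phi(J)$, the observer of $J$ audits the earliest carrier of $v$. There are at most $Z$ audits in all.

Apply Lemma 14 to each block with $x=\pi^2n$, and note that $\Gamma\le\pi^2n$. Except with probability $2\ell e^{-x}$, the total number of alarms is at most
$$O(Z/(\Lambda\ell))+O(\ell\pi^2n).$$

Each of the $Y$ vertices is audited by the observer of its own block while its color is open. Given the forest, the total number of alarms therefore dominates a binomial variable with parameters $Y$ and $1/\Lambda$. So it is at least $\lfloor Y/\Lambda\rfloor$ with conditional probability at least $1/2$. Hence $Y\le O(Z/\ell)+\tilde O(\pi^2n)$, except with probability $4\ell e^{-x}$. ■

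**Proof of Theorem 3:** By (6), $\Gamma\ge\Lambda^3S$ and $\pi^2n\ge\max\{\Lambda^2k,\Gamma\}$. So we can take a union bound over the $n^22^S$ probes and, for the second exception in Lemma 16, over the $n^k$ injections. By Lemmas 6 and 11, except with probability $O(n^{-2})$, every probe run on $G$ has both of the following properties:

- It reads $y$ or more different lists in at most $k\pi^{2\kappa-1}$ clusters.
- It obeys the bound of Lemma 16 for every $\phi$.

The algorithm succeeds, so these properties hold in some run of accuracy at least $\delta$.

Add the bound of Lemma 16 over the stages of that run. At most $n$ pairs are printed, so
$$\delta n\le O(n/\ell)+H\cdot\tilde O\big(n\pi^{\min\{2,\,2\kappa-1\}}\big).$$
Since $m=\tilde\Theta(\pi n)$, (3) and (6) give
$$T=\tilde\Omega\big(n\pi^{-\min\{1,\,2\kappa-2\}}\big)=\tilde\Omega\big(nM^{\min\{1,\,2\kappa-2\}}\big).$$

Now suppose the output is grouped and $S\le n/s^{\kappa+1/2}$. Then $M=\sqrt s$, and $k\pi^{2\kappa-1}\ge n/s^{\kappa+1/2}\ge1$. At least $\delta k/2$ clusters have at least $\delta s/2\ge y$ correct vertices each. The group printed for such a cluster either crosses a boundary between stages, or makes one stage read $y$ lists of that cluster. Each boundary is crossed by at most one group. Hence
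$$\delta k/2\le H\,(k\pi^{2\kappa-1}+1)\le2Hk\pi^{2\kappa-1},$$
and (3) gives $T=\tilde\Omega(n\pi^{2-2\kappa})=\tilde\Omega(n\,s^{\kappa-1})$. ■
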